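# Sharp Step-Size Limits for Resilient Gradient Sketching Against Seed-Aware Byzantine Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient sketching brings variance reduction to Byzantine-resilient decentralized optimization at the cost of a few partial derivatives per iteration. When one of $m$ coordinate blocks is sampled uniformly per iteration, the *RED-SEGA* algorithm of Hu et al. has bounded mean-square error on $L$-smooth strongly convex problems at step sizes of order $1/(Lm)$. That analysis needs the attack to be independent of future samples. This paper determines what survives when Byzantine agents know those samples, for identity preconditioners, the Euclidean penalty, constant step sizes and large $m$. We first construct a fixed smooth objective with condition number $\kappa\le2$ and blocks of size $O(\log m)$. On it, one arbitrarily small seed-dependent perturbation makes the mean-square error grow exponentially, at every step size between $C/(m\log m)$ and $1/(4m)$. Hence every network has an instance on which a single Byzantine link causes divergence. With single-coordinate sketches in dimension $n$, a perturbation can be amplified by $n^{\Omega(\log n)}$. We then show that smaller steps restore linear convergence to a dimension-free error ball. For $2\le\kappa\le m^{O(1)}$, the largest step size with this guarantee is $\Theta(1/(Lm\log m))$ for smooth problems and $\Theta(1/(Lm\log^2m))$ for composite problems.

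## I. Introduction

### A. Literature Review

Decentralized optimization must tolerate agents that send arbitrary messages. One defense replaces neighbor averaging by the subgradient of a norm penalty, so that each message exerts a bounded force [2], [3]. Another reduces the gradient noise in which an attack can hide [4]. Hu, Chen, Li, Han and Huang [1] combine the norm penalty with the gradient-sketching estimator *SEGA* [5]. They prove that the resulting algorithm, *RED-SEGA*, converges linearly in mean square to a bounded neighborhood of the solution over random networks.

In several systems the random choices are not secret. The Byzantine-resilient zeroth-order methods of [6], [7] give all clients a common seed to save communication. The analysis of random projections in [8] explicitly excludes access to future sketches, and [9] observes that access to honest seeds defeats privacy noise.

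The role of the sampling order has also been studied. Defazio, Caetano and Domke [10] report that finite-sum methods with gradient memory can diverge under nonrandom orders. Zhu, Heath and Mitra [11] analyze such methods on an event where all stored gradients have bounded age. In the present paper the order is uniformly random and the objective is fixed before it is drawn. The attacker can only read the order.

### B. Motivations and Challenges

The Byzantine agents of [1] are omniscient, with prior knowledge of the topologies, states and algorithmic parameters. The proofs, however, treat each new sketch as independent of the current iterate. This fails once an attacker knows the seed. Since Byzantine forces are bounded and the attack-free iteration contracts in mean square, one might expect the guarantee to extend to that case. We show that it does not, and we quantify the loss.

The difficulty is that *SEGA* converges almost surely from every fixed starting point. A counterexample must therefore be one objective, of fixed dimension, on which a small perturbation can exploit an arbitrarily long sequence of future samples. A matching positive result cannot use the unbiasedness of the estimator.

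### C. Contributions

The results concern uniform sampling of one block per iteration, identity preconditioners and the Euclidean penalty. The lower bounds are for large $m$.

1. We prove exponential mean-square divergence of block sketching after a single arbitrarily small perturbation, at step sizes admitted in [1] (Theorem 1). One Byzantine link can carry out this attack in any network (Corollary 1).
2. For single-coordinate sketches, we construct an objective that amplifies a perturbation by $n^{\Omega(\log n)}$ at step sizes of order $1/n$ (Theorem 2).
3. We prove convergence against all seed-aware attacks once the step size is reduced by a factor $\log(m\kappa)$ for smooth problems, or $\log^2(m\kappa)$ for composite ones (Theorem 4). A cone-constrained quadratic in very high dimension shows that the second logarithm is necessary for a dimension-free guarantee (Theorem 3).

**Table I.** Step sizes with a dimension-free guarantee under bounded forces, for $2\le\kappa\le m^{O(1)}$.

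| Problem | Future samples hidden, by the analysis of [1], [5] | Future samples known, this paper |
|---|---|---|
| Smooth | order $1/(Lm)$ suffices | largest is $\Theta(1/(Lm\log m))$ |
| Composite | order $1/(Lm)$ suffices | largest is $\Theta(1/(Lm\log^2m))$ |

### D. Organization

Section II states the model, and Section III develops the attacks. Section IV gives the divergence and convergence results, and Section V concludes. All proofs are in the Supplementary Material.

## II. Preliminaries

### A. Basic Notation

We write $\mathbb R^n=(\mathbb R^d)^m$. The $j$th block of $x$ is $x^j$, the projection onto that block is $P_j$, and $\iota_jw$ places $w\in\mathbb R^d$ in it. Norms are Euclidean or spectral. The letters $c$ and $C$ denote small and large positive absolute constants. Symbols introduced in a proof are local to it.

We use two standard tools.

- *Bounded differences* [12]. If $X\ge0$ depends on $N$ independent variables and changes by at most $2$ when one of them changes, then $\mathbb P(X=0)\le\exp(-(\mathbb EX)^2/(2N))$.
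- *Local lemma* [13]. Suppose each of $N$ events is mutually independent of all but $\Delta$ of the others and fails with probability at most $q(1-q)^\Delta$. Then all hold with probability at least $(1-q)^N$.

### B. Problem Formulation

The reliable agents seek the minimizer $\tilde x^*$ of $\sum_i(f_i+r_i)$.

**Assumption 1** (Regularity). Each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\kappa:=L/\mu$. Each $r_i$ is proper, closed and convex.

**Assumption 2** (Block sketching). At iteration $k$, an agent evaluates block $j_k$ of its gradient. The indices are independent and uniform on $\{1,\dots,m\}$, with $m\ge2$. We call $(j_k)$ the agent's *seed*.

With identity preconditioners and the agent index omitted, *RED-SEGA* reads

$$
\begin{aligned}
h_{k+1}&=h_k+P_{j_k}(\nabla f(x_k)-h_k),\\
x_{k+1}&=\operatorname{prox}_{\alpha r}\big(x_k-\alpha[h_k+m(h_{k+1}-h_k)+u_k]\big).
\end{aligned}\tag{1}
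$$

The penalty force is $u_k=\phi\sum_y(x_k-y)/\|x_k-y\|$. The sum runs over the received messages $y$, and a message equal to $x_k$ contributes zero.

### C. Time-Varying Network and Threat Model

Links may be static or time-varying. Let $\mathcal R_i$ and $\mathcal B_i$ be the sets of possible reliable and Byzantine neighbors of agent $i$, so that $\|u_k\|\le\phi(|\mathcal R_i|+|\mathcal B_i|)$. An attack is *seed-aware* if its messages may depend on all samples and link activations, including future ones. It cannot alter the samples or the objectives.

**Remark 1.** Under Assumption 2, the matrices in [1, Theorem 2] are $M=I/m$, $\Phi=mI$ and $Q=I/L$. Choosing the free constant there as $m/(4L)$ admits every $\alpha\le1/(17Lm)$. For $\phi$ above the threshold of [1, Theorem 1], that theorem bounds the limiting mean-square error by

$$
O\Big(n\phi^2\mu^{-2}\sum\nolimits_i\big(|\mathcal R_i|^2+|\mathcal B_i|^2\big)\Big).\tag{2}
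$$

Nothing below contradicts (2) for attacks that cannot see the future.

## III. Attack Development

### A. Connection to Existing Work

Our first attack stores an itinerary in the digits of a small perturbation. This idea comes from symbolic dynamics and the control of chaos [14]. A related gap between fixed and noise-dependent initial points is known for stochastic flows [15]. Our proximal attack uses the logarithmic norm of triangular truncation [16], which also governs worst-case Gauss–Seidel rates [17]. The convergence proof adapts the Rademacher–Menshov chaining argument and uses a Moreau envelope as a potential, as in [18].

### B. Amplification by Stale Blocks

Consider step sizes

$$
\frac{C}{m\ln m}\le\alpha\le\frac1{4m}.\tag{3}
$$

Taking $C$ large forces $m$ to be large, which we use without further comment. Let $\sigma\in(0,1)$ be a small absolute constant, fixed in the proofs of Theorems 1 and 2. Put

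$$
\delta=10^{-3},\quad\Gamma=10^6,\quad\tau=\frac{\Gamma}{\sigma\delta},\quad\eta=\frac{e^{-4\tau}}5,\quad T=\lceil\tau/\alpha\rceil .
$$

Then $\tau\le\alpha T\le2\tau$ and $4\tau m\le T\le(m\ln m)/1000$. For $t\ge0$, *phase* $t$ consists of the iterations $tT\le k<(t+1)T$. Negative phases are empty.

A block is *quiet for* $t\ge0$ if it is sampled exactly once in phases $t-1,t,t+1$, at a time $s_t\in[tT,tT+m)$. It is *quiet for* $-1$ if it is not sampled in phase $0$.

For the objective $\frac{\mu_0}2\|x\|^2$, each block follows

$$
h^+=h+\mathbb 1\,(\mu_0x-h),\qquad x^+=x-\alpha[h+m(h^+-h)+u],\tag{4}
$$

where $\mathbb 1$ indicates that the block is sampled. Take (4) scalar, with $\mu_0=1$ and a *drag* $u_k=\lambda_kx_k$, $\lambda_k\in[0,\eta]$.

For a block quiet for $t\ge0$, the *pulse* $p_t(k)$ is the $x$-component of the solution that starts from zero and whose sampled derivative at time $s_t$ is lowered by $1/(\alpha T)$. It vanishes for $k\le s_t$, and $p_t(s_t+1)=m/T$. Until the next sample, $p_t(k+1)=(1-\alpha\lambda_k)p_t(k)+1/T$. Hence

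$$
p_t(k)\ge0,\qquad|p_t(k)-(k/T-t)|\le\delta\qquad\text{for }tT\le k\le(t+2)T.\tag{5}
$$

For a block quiet for $-1$, the pulse $p_{-1}$ starts from $(x,h)=(1,0)$. It stays within $\delta$ of $1$ for $0\le k\le T$.

Thus a stale block multiplies a sampled derivative by about $\tau$. Our objectives let each pulse select and trigger the next one. To control old pulses, define $Z_{j,t}$ as the largest factor by which $(x^2+(h-x)^2)^{1/2}$ can grow in block $j$ between time $tT$ and any time in $[tT,(t+1)T]$, over all drags.

### C. Amplification by the Proximal Mapping

Samples of distinct blocks push the iterate in orthogonal directions. Projection onto a suitable cone turns these pushes into positively correlated displacements, which gains one logarithm. Reading each partial derivative at its own sampling time gains a second. The feedback loop becomes unstable once $\alpha m\ln^2m$ is large.

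## IV. Theoretical Analysis

### A. Divergence Analysis

Assumption 2 holds throughout, and the two lemmas assume (3).

**Lemma 1** (Free blocks).

(a) If $0<\mu_0\le1$, $x_0=h_0=0$ and $\|u_k\|\le U$ in (4), then $\max\{\mu_0\|x_k\|,\|h_k\|\}\le Ue^{2\alpha\mu_0k}$.

(b) $\mathbb EZ_{j,t}\le6$.

*Proof.* See Section A of the Supplementary Material.

**Lemma 2** (Schedules). For each $N\ge0$, the following holds with probability at least $(1-e^{-m^{1/3}})^{N+3}$. There are blocks $b_{-1},\dots,b_{N+1}$ such that $b_t$ is quiet for $t$ and

$$
\prod_{s=i+2}^tZ_{b_i,s}\le18^{t-i-1}\qquad\text{whenever }1\le i+2\le t\le N.\tag{6}
$$

*Proof.* See Section B of the Supplementary Material.

**Theorem 1** (Exponential divergence). Let $d=\lceil16\ln m\rceil$. There is a $\frac23$-strongly convex, $\frac43$-smooth function $f$ on $\mathbb R^{md}$, with minimizer $0$, that has the following property. For every $\alpha$ in (3) and every $\varepsilon>0$, there is a seed-dependent $x_0$ with $\|x_0\|\le\varepsilon$ such that (1), with $r=0$, $h_0=0$ and $u_k\equiv0$, satisfies

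$$
\mathbb P\big(\|x_i\|\ge c\varepsilon e^{c\alpha i}\text{ for all }i\le k\big)\ge\big(1-e^{-m^{1/3}}\big)^{k+3}\qquad\text{for all }k\ge0.\tag{7}
$$

In particular, $\mathbb E\|x_k\|^2\ge c^3\varepsilon^2e^{c\alpha k}$. The same holds with $u_k=\lambda_k(x_k)x_k$, for any continuous functions $\lambda_k:\mathbb R^n\to[0,c]$ known when $x_0$ is chosen.

*Proof.* See Section C of the Supplementary Material.

**Remark 2.** The gradient memory causes this instability. Without it, (1) is block coordinate descent, which never increases $f$ at these step sizes when $u_k\equiv0$. The objective must also be nonquadratic at the step sizes of Remark 1. For a quadratic, $x_k$ is linear in $x_0$, so a seed-dependent start increases the worst mean-square error by at most a factor $n$.

**Corollary 1** (One Byzantine link). Let $\alpha$ satisfy (3) and let $\phi>0$. Take any finite network of reliable agents, static or time-varying, and attach one Byzantine agent by a permanent link to one of them. There are smooth objectives in dimension $O(m\log m)$, with a common minimizer, $L=4/3$ and $\kappa\le C$, and deterministic starting points, for which a seed-aware attack makes that agent's mean-square error grow exponentially.

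*Proof.* See Section D of the Supplementary Material.

The case $d=1$ is the single-coordinate sketch of [1, Example 1].

**Theorem 2** (Single-coordinate sketches). Let $d=1$ and $m=n$. Let $\alpha$ satisfy (3) and let $\varepsilon>0$. There are a $\frac23$-strongly convex, $\frac43$-smooth $f$ with minimizer $0$ and a time $k\le n\ln^2n$ with the following property. With probability at least $1-e^{-n^{1/5}}$, some $x_0$ of norm $\varepsilon$ makes (1), with $r=0$, $h_0=0$ and $u\equiv0$, satisfy

$$
\|x_k\|\ge\varepsilon\,n^{c\alpha n\ln n}.
$$

*Proof.* See Section E of the Supplementary Material.

**Theorem 3** (Proximal amplification). Let $C/(m\ln^2m)\le\alpha\le1/(4m)$. For a sufficiently large $d$, there are a $\frac23$-strongly convex, $\frac43$-smooth quadratic form $f$, the indicator $r$ of a polyhedral cone, and a time $k\le m^{1/5}$ with the following property. With probability at least $1-m^{-3/5}$, for every $\varepsilon>0$, some feasible $x_0$ of norm $\varepsilon$ makes (1), with $h_0=0$ and $u\equiv0$, satisfy

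$$
\|x_k\|\ge\varepsilon\exp(m^{1/10}/2).
$$

*Proof.* See Section F of the Supplementary Material.

**Remark 3.** Theorems 2 and 3 give attacks with $\varepsilon=\alpha\phi$ on any static network where some agent has $|\mathcal B_i|\ge\max\{1,|\mathcal R_i|\}$. Let all reliable agents hold the same objective and start at its minimizer with zero memory. One Byzantine message equal to $x_0$ moves agent $i$ to $x_0$. Afterwards, each reliable message $y$ is cancelled by the message $2x_k-y$, as in the dissensus attack of [19]. Unused Byzantine neighbors echo the agent's state. At $\alpha=1/(25n)$, Theorem 2 then gives an error of $n^{\Omega(\log n)}\phi$. So no polynomial in $n$ can replace the factor $n$ in a bound such as (2) that holds at all times.

### B. Convergence Analysis

**Theorem 4** (Linear convergence under seed-aware attacks). Suppose that Assumptions 1 and 2 hold, and let $x^*$ minimize $f+r$. Put $s=1$ if $r=0$, and $s=2$ otherwise. Suppose that

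$$
0<\alpha\le\frac{c}{Lm\ln^s(m\kappa)}.
$$

Let $x_0$, $h_0$ and all $u_k$ depend arbitrarily on the whole seed, subject to $\|u_k\|\le U$ and $\|x_0-x^*\|+\|h_0-\nabla f(x_0)\|/L\le D$. Then

$$
\mathbb E\|x_k-x^*\|^2\le\frac{CD^2}{\alpha m\mu}e^{-c\alpha\mu k}+\frac{CU^2}{\mu^2}.\tag{8}
$$

*Proof.* See Section G of the Supplementary Material.

**Remark 4.** If $\phi$ exceeds the threshold of [1, Theorem 1], the optimality condition proved there gives $f_i+r_i$ a subgradient at $\tilde x^*$ of norm at most $\phi|\mathcal R_i|$. Its minimizer is then within $\phi|\mathcal R_i|/\mu$ of $\tilde x^*$. Applying (8) to each agent yields

$$
\limsup_{k\to\infty}\mathbb E\|x_{i,k}-\tilde x^*\|^2\le C\phi^2(|\mathcal R_i|+|\mathcal B_i|)^2/\mu^2
$$

under every seed-aware attack. Conversely, Theorems 1–3 violate (8) with $U=0$ throughout their step-size ranges. After scaling the objective, this proves Table I among step sizes up to order $1/(Lm)$.

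## V. Conclusions

Bounded Byzantine influence does not by itself keep gradient sketching stable. At the usual step sizes, one Byzantine agent that knows the seed can make *RED-SEGA* with block sketches diverge in mean square. For polynomially bounded condition numbers, a dimension-free guarantee costs exactly one logarithmic factor in the step size for smooth problems, and exactly two for composite ones.

The lower bounds assume exact arithmetic and have very large constants, so we report no experiments. We have not determined whether single-coordinate sketches can be made to diverge, or whether the composite example can be realized in polynomial dimension.

## Supplementary Material

### A. Proof of Lemma 1

(a) Put $y=x+\alpha mh$ and $M=\max\{\|y\|,\|h\|/(2\mu_0)\}$. Then $\|x\|\le2M$, $y^+=y-\alpha(h+u)$ and $h^+\in\{h,\mu_0x\}$. Thus $M^+\le(1+2\alpha\mu_0)M+\alpha U$, and so $M_k\le Ue^{2\alpha\mu_0k}/(2\mu_0)$.

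(b) First take zero drag. Put $e=h-x$ and $g=x+(1-m\mathbb 1)e$. Then $x^+=x-\alpha g$ and $e^+=(1-\mathbb 1)e+\alpha g$. Moreover,

$$
\mathbb Eg=x,\qquad\mathbb Eg^2=x^2+(m-1)e^2,\qquad\mathbb E[(1-\mathbb 1)eg]=(1-1/m)e(x+e).
$$

For $V=x^2+e^2$, the bounds $2|xe|\le V$ and $\alpha m\le1/4$ give

$$
\mathbb EV^+\le V-(\alpha-2\alpha^2)x^2-\tfrac1m\big(1-3\alpha m-2\alpha^2m^2\big)e^2\le V.
$$

In the coordinates $(x,e)$, the squared Frobenius norm of the transition matrix is therefore a nonnegative supermartingale starting at $2$. Let $Z^0$ be the maximum of this Frobenius norm over the phase. The maximal inequality gives $\mathbb P(Z^0\ge z)\le2/z^2$, so $\mathbb EZ^0\le2\sqrt2$.

Now let $Z$ be the maximal norm of a solution with drag and unit initial norm. Its difference from the drag-free solution solves (4) from zero, with $|u_k|\le\eta Z$. By (a),

$$
Z\le Z^0+\sqrt5\,\eta e^{4\tau}Z\le Z^0+Z/2.
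$$

Hence $\mathbb EZ_{j,t}\le4\sqrt2<6$. ∎

### B. Proof of Lemma 2

Let $R=\lceil m^{1/3}\rceil$ and $\Pi_{j,t,i}=\prod_{s=t+2}^{t+1+i}Z_{j,s}$. The factors are independent, so Lemma 1 and Markov's inequality give $\mathbb P(\Pi_{j,t,i}>18^i)\le3^{-i}$. For $t\ge-1$, let $\mathcal E_t$ be the event that both of the following hold:

1. Some block $j$ is quiet for $t$ and has $\Pi_{j,t,i}\le18^i$ for all $1\le i<R$.
2. Every block $j$ has $\Pi_{j,t,i}\le18^i$ for all $R\le i<2R$.

A given block is quiet with probability at least $(1-1/m)^{3T}\ge m^{-1/8}$. Independently, it meets the product bounds in item 1 with probability at least $1/2$. So the number of blocks as in item 1 has mean at least $m^{7/8}/2$. This number depends on at most $(R+2)T$ samples, and changing one sample affects at most two blocks. With $q=e^{-m^{1/3}}$, it follows that

$$
\mathbb P(\mathcal E_t^c)\le\exp\Big(-\frac{m^{7/4}}{8(R+2)T}\Big)+2m3^{-R}\le q(1-q)^{4R+2}.
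$$

The event $\mathcal E_t$ depends only on phases $t-1,\dots,t+2R$. By the local lemma, $\mathcal E_{-1},\dots,\mathcal E_{N+1}$ all hold with probability at least $(1-q)^{N+3}$.

Take $b_t$ from item 1. Products in (6) with fewer than $R$ factors obey the bound by this choice. Longer products split into runs with lengths in $[R,2R)$, and item 2 bounds each run. ∎

### C. Proof of Theorem 1

**Step I: the objective.** Normalized random sign vectors and Hoeffding's inequality give unit vectors $v_1,\dots,v_m\in\mathbb R^d$ with $\langle v_j,v_l\rangle\le1/2$ for $j\ne l$. Fix a smooth radial cutoff $\chi(z)=\chi_0(\|z\|^2)$ that equals $1$ for $\|z\|\le1/20$ and $0$ for $\|z\|\ge1/10$. Its first two derivatives are bounded independently of the dimension. For $j\ne l$, define

$$
\psi_{j,l}(x)=\langle x^j-v_l,x^l\rangle\,\chi(x^j-v_l)\,\chi(x^l)\,\chi(x-P_jx-P_lx),
$$

$$
\psi(x)=\sum_{t\in\mathbb Z}\sum_{j\ne l}\Gamma^{2t}\psi_{j,l}(\Gamma^{-t}x),\qquad f(x)=\tfrac12\|x\|^2-\sigma\psi(x).
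$$

Call the summand indexed by $(t,j,l)$ a *bump*. It is supported within distance $\Gamma^t/5$ of $\Gamma^t\iota_jv_l$, so the supports are disjoint. Away from $0$, the function $\psi$ is smooth with Hessian bounded by an absolute constant. Also $\psi(x)=O(\|x\|^2)$ and $\nabla\psi(x)=O(\|x\|)$.

For small absolute $\sigma$, the map $\sigma\nabla\psi$ is therefore $\frac13$-Lipschitz. This gives the stated regularity and minimizer. Note also that $\nabla f(\Gamma x)=\Gamma\nabla f(x)$.

**Step II: a candidate trajectory.** Fix a schedule as in Lemma 2 and numbers $\lambda_k\in[0,\eta]$ for $k<(N+1)T$. Let $p_t$ and $s_t$ refer to block $b_t$. Consecutive blocks differ, because $b_{t+1}$ is sampled in phase $t+1$ and $b_t$ is not. For vectors $w_{-1},\dots,w_N\in\mathbb R^d$, put

$$
x_k=\sum_{t=-1}^Np_t(k)\,\Gamma^t\iota_{b_t}w_t.\tag{9}
$$

By linearity, (9) solves (1) with drag provided that the sampled block of $\sigma\nabla\psi(x_k)$ equals $\Gamma^tw_t/(\alpha T)$ at each time $s_t$ and vanishes at all other times.

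At time $(i+2)T$, pulse $i$ has norm at most $3$ in the coordinates $(x,h-x)$. By (6), throughout phase $t\le N$,

$$
\sum_{i\le t-2}|p_i(k)|\,\Gamma^i\le3\Gamma^{t-1}\sum_{a\ge1}(18/\Gamma)^a\le\tfrac\delta2\Gamma^{t-1}.\tag{10}
$$

Impose the linear equations

$$
x_{s_t}^{b_{t-1}}=\Gamma^{t-1}v_{b_t}+\frac{\Gamma^tw_t}{\sigma\alpha T}\quad(0\le t\le N),\qquad w_N=v_{b_{N+1}}.\tag{11}
$$

We have $|p_{t-1}(s_t)-1|\le2\delta$ and $\Gamma/(\sigma\alpha T)\le\delta$. Together with (10), this puts (11) in the form $w=(v_{b_{t+1}})_t+\mathcal Mw$, where $\mathcal M$ has norm at most $4\delta$ with respect to $\max_t\|w_t\|$. So (11) has a unique solution. It depends continuously on $(\lambda_k)$ and satisfies $\|w_t-v_{b_{t+1}}\|\le5\delta$.

**Step III: verification.** Let $k$ lie in phase $t\le N$. By (5) and (10),

$$
x_k=p\,\Gamma^t\iota_{b_t}w_t+p'\,\Gamma^{t-1}\iota_{b_{t-1}}w_{t-1}+e,
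$$

with $p\in[0,1+\delta]$, $p'\in[1-\delta,2+\delta]$ and $\|e\|\le\delta\Gamma^{t-1}$. Thus $0.9\Gamma^{t-1}\le\|x_k\|\le2\Gamma^t$.

Suppose that $x_k$ lies in the support of a bump $(t',j,l)$. The norm bounds force $t'\in\{t-1,t\}$. On this support, block $j$ is the only block with norm above $\Gamma^{t'}/10$, so $j=b_{t'}$.

The vector $x_k^j/\Gamma^{t'}$ is within $1/10$ of $v_l$ and within $12\delta$ of the ray through $v_{b_{t'+1}}$. Every other code vector is at distance at least $\sqrt3/2$ from that ray, so $l=b_{t'+1}$. The blocks other than $j,l$ have total norm below $\Gamma^{t'}/20$, so the third cutoff is locally constant.

Consequently, $\nabla\psi(x_k)$ is supported on the blocks $b_{t-1},b_t,b_{t+1}$. In phase $t$, the only sample among these blocks is that of $b_t$ at time $s_t$. At that time $p=0$, and (11) shows that all three cutoffs of the bump $(t-1,b_{t-1},b_t)$ are locally equal to $1$. The sampled block of $\sigma\nabla\psi$ is therefore

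$$
\sigma\big(x_{s_t}^{b_{t-1}}-\Gamma^{t-1}v_{b_t}\big)=\Gamma^tw_t/(\alpha T),
$$

as required.

**Step IV: conclusion.** The trajectory has $\|x_0\|\le2/\Gamma$ and $\|x_k\|\ge0.9\,\Gamma^{\alpha k/(2\tau)-2}$ for $k<(N+1)T$. Multiply it by the largest power $\Gamma^a$, $a\in\mathbb Z$, with $2\Gamma^{a-1}\le\varepsilon$. By Step I, it remains a trajectory.

For a state-dependent drag, take $c\le\eta$. The map that sends the numbers $(\lambda_k)$ to the values of the drag functions along the scaled trajectory is a continuous self-map of $[0,\eta]^{(N+1)T}$. Any Brouwer fixed point gives the required trajectory.

Finally, use the largest $N$ for which a schedule exists, and set $x_0=0$ if there is none. This $N$ is almost surely finite, because distant phases independently lack a quiet block with a fixed positive probability. The choice of $x_0$ then uses finitely many samples. Lemma 2, applied with $N=\lfloor k/T\rfloor$, gives (7). The moment bound follows because $2e^{-m^{1/3}}\le c\alpha$. ∎

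### D. Proof of Corollary 1

Take $f$, $d$ and $c$ from Theorem 1. Add one coordinate to each block, and write $x=(\xi,\zeta)\in\mathbb R^{md}\times\mathbb R^m$. The attacked agent has objective $f(\xi)+\frac{\mu_0}2\|\zeta\|^2$, and all other reliable agents have $\frac{\mu_0}2\|x\|^2$. Number the iterations from $-1$. The attacked agent starts at $(0,\rho e_1)$, the others start at $0$, and all memories start at zero.

Without penalty forces, its $\zeta$-part would be $\bar\zeta_k=\rho\,q_k(\mu_0)e_1$. Here $q_k$ is a polynomial determined by the earlier samples, with $q_k(0)=1$. Fix $\mu_0\in[c/8,c/4]$ that is a root of none of these countably many polynomials.

Let $\Delta$ be the number of agents, and put $B_k=\sqrt m\,\phi\Delta e^{2\alpha\mu_0(k+1)}/\mu_0$. By Lemma 1(a), under any attack, $\|\zeta_k-\bar\zeta_k\|\le B_k$ and every other reliable state has norm at most $B_k$.

Let $d_k$ be the number of active reliable links of the attacked agent. Apply Theorem 1 with $\varepsilon=\alpha\phi$ and

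$$
\lambda_k(\xi)=\min\{c,\ \phi d_k/\|(\xi,\bar\zeta_k)\|\}.
$$

This gives a planned trajectory $\xi_k$. Put $\bar x_k=(\xi_k,\bar\zeta_k)$. On the event in (7), we can ensure that

$$
\|\bar x_k\|\ge4\Delta B_k+\phi\Delta/c.\tag{12}
$$

Indeed, $2\mu_0<c$, so $\xi_k$ alone gives (12) after a deterministic time $k_0$. Only finitely many polynomials occur up to $k_0$, so a large deterministic $\rho$ gives (12) until then.

The Byzantine agent can exert any force of norm $\phi$, and hence any $\xi$-component of norm at most $\phi$. At iteration $-1$ all $\xi$-parts vanish, so it can create $\xi_0$.

Suppose that the plan has been followed up to time $k$ and that (12) holds. The attacked state minus any other reliable state is within $2B_k$ of $\bar x_k$. The corresponding unit vector is therefore within $4B_k/\|\bar x_k\|\le1/\Delta$ of $\bar x_k/\|\bar x_k\|$. So the total reliable force is within $\phi$ of $\lambda_k(\xi_k)\bar x_k$. The Byzantine agent cancels the $\xi$-component of the difference, and the plan is followed for one more step.

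Thus (7) holds for the actual $\xi$-part, and so does the moment bound. ∎

### E. Proof of Theorem 2

**Step I: a labelled tree.** Put

$$
H=\lfloor\tfrac15\log_2n\rfloor,\qquad\ell=\Big\lfloor\frac{n\ln n}{320T}\Big\rfloor,\qquad D=\lceil n^{3/4}\rceil .
$$

Then $\max\{1,c\alpha n\ln n\}\le\ell\le\ln n$. Take a complete binary tree with $2^H$ leaves, and replace each vertex by a path of $\ell$ nodes, called a *segment*. Number the levels from $-1$ at the leaves to $N=(H+1)\ell-2$ at the root. Give each node $\nu$ its own $D$ coordinates $x^\nu$, indexed by $\mathbb Z_D$. This uses fewer than $n$ coordinates.

We seek labels $a_\nu\in\mathbb Z_D$ with two properties. Each nonleaf label is the sum of its children's labels, and coordinate $a_\nu$ of node $\nu$ is quiet for the level of $\nu$.

Fix two sibling segments and a target $s\in\mathbb Z_D$. Count the values $a$ for which label $a$ is quiet along the first segment and label $s-a$ is quiet along the second. For a given $a$, this requires two specified samples among the first $n$ iterations of each relevant phase. Every other iteration, within at most $\ell+2$ phases, must avoid at most six coordinates. The probability is therefore at least

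$$
2^{-\ell}(1-6/n)^{(\ell+2)T}\ge e^{-40\ell T/n}\ge n^{-1/8}.
$$

The count has mean at least $n^{5/8}$, depends on at most $n\ln n$ samples, and has differences bounded by $2$. It vanishes with probability at most $\exp(-n^{1/4}/(2\ln n))$. The same bound applies to the number of quiet labels of the root segment.

By a union bound, all these counts are positive with probability at least $1-e^{-n^{1/5}}$. The labels can then be chosen from the root downwards.

**Step II: the objective.** Let $\nu$ be a node of level $t\ge0$. For every assignment $a=(a_{\nu'})$ of labels to its children, define

$$
\psi_{\nu,a}(x)=x^\nu_{\sum a_{\nu'}}\ \chi(x^\nu)\prod_{\nu'}\chi(x^{\nu'}-e_{a_{\nu'}}),
$$

with $\chi$ as in Section C. Let $\psi$ be the sum of all the bumps $\Gamma^{2(t-1)}\psi_{\nu,a}(\Gamma^{1-t}x)$, and put

$$
f(x)=\tfrac12\|x\|^2-\frac{\Gamma}{\alpha T}\psi(x).
$$

This function does not depend on the seed. For fixed $\nu$, the bumps have disjoint supports. Each node occurs only in its own bumps and those of its parent. Hence $\|\nabla^2\psi\|$ is bounded by an absolute constant. Since $\Gamma/(\alpha T)\le\sigma$, a small $\sigma$ gives the stated regularity. The minimizer is $0$, because $\psi$ vanishes near $0$.

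**Step III: the trajectory.** Set $x_0^\nu=\Gamma^{-1}e_{a_\nu}$ at the leaves, and zero elsewhere. We claim that the following hold throughout phase $t$.

- Each node of level $t'\in\{t-1,t\}$ carries the drag-free pulse $\Gamma^{t'}p_{t'}(k)e_{a_\nu}$ of its labelled coordinate, with the corresponding memory.
- Each higher node has zero state and zero memory.

Nothing is claimed about lower nodes. Assume that the claim holds at the current iteration.

The bumps of a node of level $t-1$ vanish locally, since its norm is at least $0.9\Gamma^{t-1}$. The bumps of a node of level at least $t+2$ vanish locally, since its children are zero. At levels $t$ and $t+1$, the children lie on their labelled axes, so only the bump with the chosen labels can be active. Since $\chi$ is radial, its gradient involves only labelled coordinates.

All unlabelled coordinates at levels at least $t-1$ therefore remain zero, as do all coordinates at levels at least $t+2$. Labelled coordinates at levels $t\pm1$ are not sampled in phase $t$.

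A labelled coordinate at level $t$ is sampled once. At that time its node is zero, so its parent's bumps vanish locally. Its children's pulses are within $2\delta$ of $1$, so the cutoffs of its own bump equal $1$ locally. The sampled derivative is $-\Gamma^t/(\alpha T)$, which starts the required pulse. This proves the claim.

At time $k=(N+1)T\le n\ln^2n$, we obtain

$$
\|x_k\|/\|x_0\|\ge0.9\,\Gamma^{N+1}2^{-H/2}\ge e^{H\ell}\ge n^{c\alpha n\ln n}.
$$

Replacing $f$ by $\rho^2f(\cdot/\rho)$, with $\rho=\varepsilon\Gamma2^{-H/2}$, makes $\|x_0\|=\varepsilon$. ∎

### F. Proof of Theorem 3

Put $\beta=\alpha m$, $Q=\lfloor m^{1/10}\rfloor$, $K=Q^2$ and $\vartheta=10^{-5}$. We use repeatedly that $K^4/(\beta m)\to0$ as $m\to\infty$.

**Step I: two Toeplitz matrices.** On the unit disk, let $\Lambda(z)=4-\log(1-z)$ and write $\Lambda(z)^2=\sum_{j\ge0}a_jz^j$. Then $a_0=16$ and $a_j=(8+2\sum_{i=1}^{j-1}1/i)/j$ for $j\ge1$. Hence

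$$
1/j\le a_j\le8\quad(j\ge1),\qquad\sum_{j=1}^Qa_j\ge\tfrac12\ln^2Q.\tag{13}
$$

Since $\operatorname{Re}\Lambda\ge3.3$ and $|\operatorname{Im}\Lambda|\le\pi/2$, we have $\operatorname{Re}(\Lambda^2)\ge5$ and $(\operatorname{Im}(\Lambda^2))^2\le20\operatorname{Re}(\Lambda^2)$.

Let $\mathsf T$ be the lower triangular matrix with entries $a_{k-i}$ for $0\le i\le k<K$. Put

$$
\mathsf S=\mathsf T+\mathsf T^\top,\qquad\mathsf A=\mathsf T-\mathsf T^\top+32I.
$$

Thus $\mathsf A_{ki}=\mathsf S_{ki}$ for $i\le k$, and $\mathsf A_{ki}=-\mathsf S_{ki}$ for $i>k$. These matrices are compressions of multiplication by the symbols $2\operatorname{Re}(\Lambda^2)$ and $32+2\mathrm i\operatorname{Im}(\Lambda^2)$. The squared modulus of the second symbol is at most $144$ times the first. Parseval's identity on circles of radius tending to $1$ gives

$$
\mathsf S\succeq10I,\qquad\mathsf A^\top\mathsf A\preceq144\,\mathsf S.
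$$

Let $\mathsf N=(\vartheta\mathsf S-\vartheta^2\mathsf A^\top\mathsf A)^{1/2}$, so that $\mathsf N^2\succeq\vartheta\mathsf S/2$. Work in $\mathbb R^K\times\mathbb R^K\times\mathbb R$ with coordinates $x=(\mathsf u,\mathsf v,\mathsf w)$, and identify $e_k$ with $(e_k,0,0)$. Define $g_i=(\vartheta\mathsf Ae_i,\mathsf Ne_i,0)$. Then $\langle g_k,g_i\rangle=\vartheta\mathsf S_{ki}$ and $\langle e_k,g_i\rangle=\vartheta\mathsf A_{ki}$.

If $\Pi_k$ is the orthogonal projection onto $\operatorname{span}(g_0,\dots,g_k)$, it follows that

$$
\Pi_ke_k=g_k,\qquad\langle e_k-g_k,g_i\rangle=-2\vartheta a_{i-k}\quad(i>k).\tag{14}
$$

**Step II: the objective and a trajectory.** Let

$$
f(x)=\tfrac12\|x\|^2-\Big\langle\mathsf u,\ 2\vartheta\mathsf A\mathsf N^{-1}\mathsf v+\frac{\mathsf w}{10Q}(1,\dots,1)\Big\rangle .
$$

The coupling has norm at most $\sqrt{1152\vartheta}+1/10<1/3$, which gives the stated regularity. Start from $x_0=(0,0,1)$ and define, for $k<K$,

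$$
y_k=-\partial_{\mathsf u_k}f(x_k),\qquad b_k=\alpha\sum_{i<k}y_ie_i,\qquad x_{k+1}=x_k+\Pi_k(\beta y_ke_k+b_k).
$$

Write $x_k=x_0+\sum_{i<k}X_{k,i}g_i$ and $Y_k=\max_{i<k}|y_i|$, with $Y_0=0$. Direct substitution gives $y_0=1/(10Q)$ and

$$
y_k=y_0+\vartheta\sum_{i<k}a_{k-i}X_{k,i}.
$$

The Gram matrix of the $g_i$ is at least $10^{-4}I$, and $\|b_k\|\le\alpha\sqrt KY_k$. Hence (14) gives

$$
\sum_{i<k}|X_{k,i}-\beta y_i|\le100\beta K^2Y_k/m.\tag{15}
$$

If all earlier $y_i$ are positive, then $\sum_{i<k}a_{k-i}y_i\ge Y_k/K$, and this dominates the error from (15). By induction, all $y_k$ are positive and

$$
y_k\ge y_0+\frac{\vartheta\beta}2\sum_{i<k}a_{k-i}y_i,\qquad y_k\ge\frac{\vartheta\beta}{2K}Y_{k+1}.\tag{16}
$$

By (13) and $\beta\ge C/\ln^2m$, for $k\ge Q$ we get $y_k\ge2\min_{k-Q\le i<k}y_i$. Therefore

$$
\|x_{K-1}\|\ge\tfrac34y_{K-1}\ge\tfrac34\,2^{Q-1}y_0\ge\exp(m^{1/10}/2).
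$$

**Step III: the cone.** Let $\mathcal C$ be the cone generated by $x_0,\dots,x_K$, and put $n_k=(I-\Pi_k)(\beta y_ke_k+b_k)$. This vector is orthogonal to $g_0,\dots,g_k$ and to $x_0,\dots,x_{k+1}$.

By (16), $\|b_k\|\le\vartheta\beta y_k/K$. Since $\|g_i\|\le1$, (14) gives

$$
-17\vartheta\beta y_k\le\langle n_k,g_i\rangle\le-\vartheta\beta y_k/K\qquad(i>k).
$$

For $l\ge k+2$, (15) and (16) now give

$$
\langle n_k,x_l\rangle\le-\vartheta\beta^2y_k\Big(\frac{y_{l-1}}K-\frac{1700K^2Y_l}m\Big)\le0.
$$

So $n_k$ is normal to $\mathcal C$ at $x_{k+1}$. Hence $x_{k+1}$ is the projection of $x_k+\beta y_ke_k+b_k$ onto $\mathcal C$. This is exactly (1), with $h_k=-\sum_{i<k}y_ie_i$, when iteration $k$ samples the coordinate $\mathsf u_k$ alone.

**Step IV: a seed-independent instance.** For every word $(j_0,\dots,j_{K-1})$ of distinct blocks, take a separate copy of $(f,\mathcal C)$. Place its coordinate $\mathsf u_k$ in block $j_k$, and place $\mathsf v,\mathsf w$ in a block outside the word. Sum the objectives and take the product of the cones. Pad the blocks to equal size with unconstrained coordinates that have objective $x^2/2$.

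The first $K$ samples are distinct with probability at least $1-K^2/m\ge1-m^{-3/5}$. In that case, start the matching copy at $\varepsilon x_0$ and all other copies at zero. The other copies remain zero, and the matching copy follows $\varepsilon x_k$. ∎

### G. Proof of Theorem 4

We choose absolute constants in the following order: $b$ small, $A$ large, and $c$ small. For an integer $q\ge0$, put $\omega=1$ if $r=0$, and $\omega=q+2$ otherwise. Let $T=2^q$ be the largest power of two with $\alpha TL\omega\le b$, and put $\gamma=\alpha T$.

Maximality gives $\gamma L\omega>b/4$. For small $c$, the step-size condition then forces $T\ge Am\ln(m\kappa)$. For large $A$, this implies

$$
(q+2)m\le T,\qquad me^{-T/m}\le\gamma\mu/72,\tag{17}
$$

where the second bound uses $\gamma\mu\ge bm/(4\kappa T)$.

Divide time into windows of length $T$, and call a window *complete* if every block is sampled in it. Steps I–IV concern one window, indexed by $0,\dots,T$. They hold for every sample sequence, and their constants $C$ do not depend on $b$.

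**Step I: nested partitions.** Put $F=f+r$ and

$$
\varphi(x)=\min_y\{F(y)-F(x^*)+\|y-x\|^2/\gamma\}.
$$

Let $p$ attain this minimum for $x=x_0$, and put $\rho=\|x_0-p\|$. Define $R(y)=r(y)-r(p)+\langle\nabla f(p),y-p\rangle$. Since $2(x_0-p)/\gamma\in\partial F(p)=\partial R(p)$,

$$
R(y)\ge-\frac{2\rho}\gamma\|y-p\|,\qquad F(y)\le F(p)+R(y)+\frac L2\|y-p\|^2.\tag{18}
$$

Recursion (1) becomes $x_{k+1}=\operatorname{prox}_{\alpha R}(x_k+\xi_{k+1}-\xi_k)$, where

$$
\xi_{k+1}-\xi_k=-\alpha(h_k-\nabla f(p)+u_k)-\alpha m(h_{k+1}-h_k).
$$

For $0\le\ell\le q$, split $\{1,\dots,T\}$ into consecutive groups of size $2^\ell$. In each group, mark the first index that minimizes $R(x_k)$. These marks, together with $0$ and $T$, cut $[0,T]$ into the *cells of level* $\ell$. Level $q+1$ has the single cell $[0,T]$.

The partitions are nested. Each cell has at most three children, and cells of level $\ell$ have length at most $2^{\ell+1}$. By taking maximal cells, every interval with integer endpoints splits into cells, with at most four from each level.

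For a sequence $y$ and an interval $I=[a,t]$, write $y_I=y_t-y_a$. Define

$$
V_\ell(y)=\Big(\sum_{I\text{ of level }\ell}\|y_I\|^2\Big)^{1/2},\qquad S(y)=\sum_{\ell=0}^{q+1}V_\ell(y).
$$

If every one-step increment of $y$ has norm at most $G$, then $V_\ell(y)\le G\sqrt{2^{\ell+1}T}$, and so $S(y)\le7TG$.

**Step II: the memory.** Put $z_k=\nabla f(x_k)$, $E=\|h_0-z_0\|$ and $Y=2LS(x)$. For each block $j$, let $\mathcal J_j$ be any family of nonoverlapping intervals. Split each interval into cells. Minkowski's inequality across levels and Cauchy–Schwarz within each level give

$$
\Big(\sum_j\sum_{J\in\mathcal J_j}\|P_jz_J\|^2\Big)^{1/2}\le2S(z)\le Y.\tag{19}
$$

Once block $j$ has been sampled, $P_jh_k$ is the value of $P_jz$ at its latest sampling time. Before that, it equals $P_jz_0+P_j(h_0-z_0)$. Thus (19) gives

$$
\|h_k-z_0\|\le Y+E,\qquad V_\ell(h)\le Y+E,\qquad\|h_T-z_T\|\le Y+E\,\mathbb 1_{\text{incomplete}}.\tag{20}
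$$

With (17), this yields

$$
\Sigma:=S(\xi)\le8\gamma(Y+E+U+L\rho).\tag{21}
$$

**Step III: the proximal steps.** If $x^+=\operatorname{prox}_{\alpha R}(v)$, then $\|x^+-y\|^2\le\|v-y\|^2+2\alpha(R(y)-R(x^+))$. Summing over a cell $I=[a,t]$ gives

$$
\|x_t-y\|^2+2\alpha\sum_{k=a+1}^t(R(x_k)-R(y))\le\|x_a-y\|^2+2\langle x_a-y,\xi_I\rangle+N_I,\tag{22}
$$

where

$$
N_I=\sum_{k=a}^{t-1}\big(\|\xi_{k+1}-\xi_k\|^2+2\langle x_k-x_a,\xi_{k+1}-\xi_k\rangle\big).
$$

Let $M$ be the maximum of all $V_\ell(x)$ and all $\|x_k-p\|$. The inner products in $N_I$ sum to $\sum\langle x_J,\xi_{J'}\rangle$, taken over pairs of sibling cells inside $I$ with $J$ before $J'$. Each cell has at most two siblings. By Cauchy–Schwarz at each level, any family of nonoverlapping cells therefore satisfies

$$
\sum_I|N_I|\le N:=\Sigma^2+4M\Sigma.
$$

Let $k^*$ be the mark of level $q$. Then $R^*:=R(x_{k^*})$ is the minimum of $R(x_1),\dots,R(x_T)$, and $R^*\ge-2\rho M/\gamma$ by (18). Split any $[0,t]$ into cells and apply (22) with $y=p$. This gives

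$$
\|x_t-p\|^2+2\alpha\sum_{k=1}^t(R(x_k)-R^*)\le B:=\rho^2+4\rho M+8M\Sigma+N.\tag{23}
$$

In particular, the first cell of each level has $\|x_I\|^2\le4B$. Every other cell of level $\ell$ starts at a mark $a$. For it, (22) with $y=x_a$ gives

$$
\|x_I\|^2\le N_I+2\alpha2^{\ell+1}(R(x_a)-R^*)\le N_I+4\alpha\sum_{k\in\text{group of }a}(R(x_k)-R^*).
$$

Summing and using (23), we get $V_\ell(x)^2\le6B+N\le7B$. Hence $M^2\le7B$, and this quadratic inequality gives

$$
M\le C(\rho+\Sigma),\qquad N\le C\Sigma(\rho+\Sigma).
$$

In general, $S(x)\le(q+2)M$. If $r=0$, then $x_I=\xi_I-\alpha|I|\nabla f(p)$ and $\|\nabla f(p)\|=2\rho/\gamma$, so $S(x)\le\Sigma+14\rho$. In both cases,

$$
Y\le CL\omega(\rho+\Sigma)\le Cb(\rho+\Sigma)/\gamma.
$$

For small $b$, combining this with (21) gives

$$
Y\le Cb(\rho/\gamma+E+U),\qquad\Sigma\le C(b\rho+\gamma E+\gamma U).\tag{24}
$$

**Step IV: descent.** Inequality (22) on $[0,T]$ with $y=p$ gives $2\gamma R^*\le\rho^2+2\rho\Sigma+N$. On $[k^*,T]$ with $y=x_{k^*}$, it gives $\|x_T-x_{k^*}\|^2\le N$.

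Use $x_{k^*}$ as a trial point in $\varphi(x_T)$. By (18), (24) and Young's inequality, for small $b$,

$$
\begin{aligned}
\varphi(x_T)&\le\varphi(x_0)-\frac{\rho^2}\gamma+R^*+\frac L2M^2+\frac N\gamma\\
&\le\varphi(x_0)-\frac{\rho^2}{3\gamma}+C_1\gamma(E^2+U^2),
\end{aligned}\tag{25}
$$

where $C_1\ge1$ is absolute and independent of $b$. Strong convexity gives $F(p)-F(x^*)\le2\rho^2/(\gamma^2\mu)$. Hence $\rho^2/\gamma\ge\gamma\mu\varphi(x_0)/3$.

Let $\Psi_k=\varphi(x_k)+4C_1\gamma\|h_k-\nabla f(x_k)\|^2$. For small $b$, (20), (24) and (25) imply

$$
\Psi_T\le\theta\,\Psi_0+2C_1\gamma U^2,\qquad
\theta=\begin{cases}1-\gamma\mu/12,&\text{if the window is complete},\\3,&\text{otherwise}.\end{cases}\tag{26}
$$

Inside the window, $\|x_k-x^*\|\le M+\|p-x^*\|$. Since $\|p-x^*\|^2\le2\varphi(x_0)/\mu$, $\rho^2\le\gamma\varphi(x_0)$ and $\gamma\mu\le1$, we also have

$$
\|x_k-x^*\|^2\le C\Psi_0/\mu+CU^2/\mu^2.\tag{27}
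$$

**Step V: expectation.** The multipliers $\theta$ of different windows are independent and depend only on the seed. A window is incomplete with probability at most $me^{-T/m}$, so (17) gives $\mathbb E\theta\le1-\gamma\mu/24$. The initial potential is at most $CD^2/\gamma$ for every seed.

Iterate (26) along each sample path. The resulting bound involves only the multipliers and deterministic constants, whatever the attack. Taking its expectation gives

$$
\mathbb E\Psi_{wT}\le(1-\gamma\mu/24)^w\,CD^2/\gamma+48C_1U^2/\mu.
$$

Together with (27) and $\gamma\ge\alpha m$, this proves (8). ∎
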